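# Sharp Per-Round Guarantees for Gaussian Linear Bandits on Symmetric Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret and related welfare objectives depend on the expected reward of every single round. We determine how large this reward can be made in $d$-dimensional linear bandits with unit Gaussian noise. We take the worst case over compact, origin-symmetric arm sets and over instances with optimal mean $\mu^*\le B\le 1$.

First, we show that the minimax regret of round $n+1$ (the simple regret) equals
$$\Big(1+O\big(\sqrt{\log d/d}\big)\Big)\max_{0\le b\le B}\frac{b}{1+nb^2/d^2},$$
uniformly in $n$ and $B$. For $n\ge d^2/B^2$ the maximum is $d/(2\sqrt n)$. The formula also holds for arbitrary compact arm sets with non-negative means, provided $n\ge 4d^2/B^2$.

Second, for symmetric arm sets we give one anytime algorithm that secures the minimax fraction of $\mu^*$ in all rounds at once. This holds up to a constant factor, except in one range where the loss is $O(\sqrt{\log d})$. The fraction has a plateau: up to that factor, it stays at $1/\sqrt d$ while $n\mu^{*2}$ grows from $d$ to $d^{3/2}$.

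As a consequence, on symmetric sets and with the first round excluded, the minimax Nash regret is $\Theta(\min\{1,d/\sqrt T\})$, even though arms have negative means. We also obtain the minimax $p$-mean regret for every $p<0$, up to logarithmic factors.

## 1 Introduction

In the welfarist view of bandits, each round serves a different agent, such as a patient in a trial. The value of agent $t$ is the expected reward $m_t$ of that round. Barman, Khan, Maiti and Sawarni [BKMS23] proposed comparing the optimal mean $\mu^*$ with the geometric mean of these values, and called the difference Nash regret. Sawarni, Pal and Barman [SPB23] brought this objective to linear bandits.

The analysis in [SPB23] rests on a guarantee for individual rounds. If all means are non-negative, then sampling the center of the John ellipsoid gives an agent at least a $1/(d+1)$ fraction of $\mu^*$. Their algorithm, like that of [SPR26], relies on a fraction of this order until the parameter is estimated accurately. For large arm sets this takes on the order of $d^2$ rounds or more.

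This leaves a more basic question open: *what is the most that can be promised to the agent of a given round?* Answering it for all rounds at once addresses all monotone welfare functions together. Bounds of the form $O(d/\sqrt n)$ do not answer it. They are vacuous for the early agents, who matter most for fairness, and they leave the constant undetermined for later agents.

We study this question mainly for symmetric arm sets, $\mathcal X=-\mathcal X$. These include the ball and the hypercube. They model interventions that can be applied in either direction from a status quo of value zero. Every helpful arm then has a harmful counterpart, so the non-negativity assumption of [SPB23, SPR26, SDR26] fails. Even keeping every $m_t$ non-negative requires care.

### 1.1 Our Contributions and Techniques

Throughout, the noise is standard Gaussian and $\mu^*\le B\le1$, unless stated otherwise.

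**The exact regret of one round.** Theorem 1 shows that the minimax value of $\mu^*-m_{n+1}$ over symmetric arm sets is, up to a factor $1+O(\sqrt{\log d/d})$,
$$\psi_n(B):=\max_{0\le b\le B}\frac{b}{1+nb^2/d^2}=\begin{cases}\dfrac{B}{1+nB^2/d^2}, & n\le d^2/B^2,\\[2mm] \dfrac{d}{2\sqrt n}, & n\ge d^2/B^2.\end{cases}$$
A fixed design attains this value, so adaptive sampling does not improve the worst-case leading constant. For non-negative means, the upper bound holds on every compact arm set, and it is sharp once $n\ge4d^2/B^2$.

**One algorithm for all rounds.** Call $m_{n+1}/\mu^*$ the *share* of round $n+1$. Write $s=n\mu^{*2}$ and define
$$\rho(s):=\begin{cases}\sqrt s/d, & s\le d,\\ 1/\sqrt d, & d\le s\le d^{3/2},\\ s/d^2, & d^{3/2}\le s\le d^2,\\ 1, & s\ge d^2.\end{cases}$$
Our algorithm LinShare knows neither $\mu^*$ nor the horizon. On every symmetric arm set, it gives each round a share $\Omega(\rho(s))$ and regret $O(d/\sqrt n)$ (Theorem 2). The share is minimax optimal up to a constant factor, except for $d<s<d^{3/2}\sqrt{\log d}$, where the gap is $O(\sqrt{\log d})$. Thus the plateau is unavoidable: multiplying the data by $\sqrt d$ can leave the best share almost unchanged.

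**Welfare with harmful arms.** On symmetric sets, with the first round excluded, LinShare attains the optimal rate $d/\sqrt T$ for Nash regret and for $p$-mean regret with $-1<p<0$. For $p\le-1$, the optimal rate is $d^{(3+|p|)/4}/\sqrt T+d/T^{1/|p|}$ up to logarithmic factors (Theorem 3). All these rates are capped at $1$.

**Techniques.** For the sharp upper bound, we reveal the data to a Bayesian learner in small steps. We reveal it only along directions in which the parameter and the optimal arm are positively correlated. This gives two differential inequalities whose solution is $\psi_n$.

For the lower bound, the parameter points at one word of a random spherical code whose rate is just above what the samples can decode. We show that an adaptive learner who knows the code does essentially no better than under a Gaussian prior. It then loses one factor in estimating the parameter, and the same factor again because no arm is aligned with its estimate.

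### 1.2 Other Related Work

For infinite arm sets, [SPB23] prove Nash regret $\widetilde O(d^{5/4}/\sqrt T)$ with sub-Poisson rewards. Sarkar, Pandey and Ray Chowdhury [SPR26] obtain $\widetilde O(d/\sqrt T)$ with sub-Gaussian rewards, and $p$-mean regret $\widetilde O(d^{1+|p|/2}/\sqrt T)$ for $p<0$. For unstructured arms, $p$-mean regret was introduced in [KJBT25] and characterized up to logarithms in [SDR26]. All these works assume non-negative means.

Cumulative regret $O(d\sqrt T)$ without logarithms is known for ellipsoids [ZHC25] and for all compact sets [Wan26, Gop26]. Maiti, Xu and Jamieson [MXJ26] characterize fixed-design pure exploration up to constants. They also show that adaptivity helps on particular sets. These results give neither the sharp constant nor the share in early rounds.

Deshpande and Montanari [DM12] study short horizons for ball-like arm sets under a Gaussian prior, and find square-root growth of the per-round reward. Singhvi, Zou and Bhattacharjee [SZB26] compute Bayes regret in a Gaussian model with horizon proportional to $d$. Theorem 1 can be read as a bandit analogue of Pinsker's exact minimax theorem for estimation [Pin80]. We credit borrowed techniques where they are used.

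## 2 Problem Formulation and Preliminaries

The arm set $\mathcal X\subset\mathbb R^d$ is known, compact and spans $\mathbb R^d$. In round $t$, the algorithm selects $X_t\in\mathcal X$ and observes $\langle X_t,\theta^*\rangle$ plus independent $N(0,1)$ noise. Let $x^*$ be an optimal arm, and write
$$\mu^*=\langle x^*,\theta^*\rangle,\qquad m_t=\mathbb E\langle X_t,\theta^*\rangle .$$
Let $K$ be the convex hull of $\mathcal X$. To *play* a point of $K$ means to draw an arm from a distribution with that mean. We write $|\cdot|$ for the Euclidean norm and $\|x\|_{A}^2=x^\top Ax$.

An instance is *symmetric* if $\mathcal X=-\mathcal X$. It is *non-negative* if $\langle x,\theta^*\rangle\ge0$ for all $x\in\mathcal X$. Define
$$\mathrm{SR}_n(d,B):=\sup_{\mathcal X=-\mathcal X}\ \inf_{\text{algorithms}}\ \sup_{\theta^*:\,\mu^*\le B}\ (\mu^*-m_{n+1}).$$
Define $\mathrm{SR}^+_n(d,B)$ in the same way, over all arm sets and non-negative instances.

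No algorithm has $m_1>0$ for both $\theta^*$ and $-\theta^*$. On symmetric sets we therefore measure welfare over rounds $2,\dots,T+1$. For $q=-p>0$, the $p$-mean regret is
$$\mathrm R^{q}_T:=\mu^*-\Big(\frac1T\sum_{n=1}^{T}m_{n+1}^{-q}\Big)^{-1/q}.$$
The Nash regret $\mathrm R_T^0$ uses the geometric mean instead. The welfare is set to zero if some $m_{n+1}\le0$.

### 2.1 Optimal Design

We use a known finite-sample form of the Kiefer–Wolfowitz theorem (see [MSTX19]).

**Lemma 1.** *For $n\ge d$, there are $x_1,\dots,x_n\in\mathcal X$ such that $V=\sum_ix_ix_i^\top$ is invertible and $\|x\|_{V^{-1}}^2\le d/(n-d+1)$ for all $x\in\mathcal X$.*

*Proof.* Choose the points to maximize $\det V$. Replacing $x_i$ by $x$ multiplies the determinant by
$$(1+\|x\|_{V^{-1}}^2)(1-\|x_i\|_{V^{-1}}^2)+(x^\top V^{-1}x_i)^2\le1 .$$
Summing over $i$ gives $(1+\|x\|_{V^{-1}}^2)(n-d)+\|x\|_{V^{-1}}^2\le n$. ∎

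Pull these $n$ arms, and put $\kappa=(n-d+1)/d^2$. The change of coordinates $x\mapsto\sqrt{\kappa d}\,V^{-1/2}x$, $\theta\mapsto V^{1/2}\theta/\sqrt{\kappa d}$ preserves all means. In the new coordinates, $K$ and the least squares estimate $y$ satisfy
$$K\subseteq\{|x|\le1\},\qquad y=\theta^*+\xi,\qquad \xi\sim N\big(0,I/(\kappa d)\big),\qquad \mathbb E|\xi|^2=1/\kappa. \tag{1}$$

### 2.2 Relative Approximations

**Lemma 2** ([LLS01]; see also [HS11]). *There is an absolute constant $c_0$ with the following property. Let $\pi$ be a probability measure, let $\mathcal A$ be a suitably measurable class of sets of VC dimension $D\ge1$, and let $\delta,p_0\in(0,1/2)$. If $N\ge c_0D\log(1/p_0)/(\delta^2p_0)$, then with positive probability the empirical measure $\pi_N$ of $N$ independent samples satisfies*
$$|\pi_N(A)-\pi(A)|\le\delta\max\{\pi(A),p_0\}\qquad\text{for all }A\in\mathcal A .$$

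We apply this to subsets of $\mathbb R^d$ defined by at most five polynomial inequalities of degree at most two. This class has VC dimension $O(d^2)$.

## 3 The Minimax Regret of a Single Round

### 3.1 Two Upper Bounds

The first rule is explicit. It rescales the estimate and applies the Euclidean projection $\Pi$ onto $K$. This is the usual quadratically regularized leader.

**Lemma 3.** *In model (1), let $\eta>0$ and $u=\mathbb E\,\Pi(\eta y)$.*

1. *If $\eta=\sqrt\kappa$, then $\mu^*-\langle u,\theta^*\rangle\le1/(2\sqrt\kappa)$.*
2. *If $K=-K$ and $\kappa\mu^*\le\eta\le2\kappa\mu^*$, then $\langle u,\theta^*\rangle\ge\frac{\mu^*}{16}\min\{1,\kappa\mu^{*2}\}$.*

*Proof.* Let $x=\Pi(\eta y)$, $v=\mathbb E|x-u|^2$ and $g=\langle u,\theta^*\rangle$. The projection satisfies $\langle x^*-x,\eta y-x\rangle\le0$. Taking expectations and using $\mathbb E\langle x-u,\xi\rangle\le\sqrt{v/\kappa}$ gives
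$$\mu^*-g\le\frac{\langle u,x^*-u\rangle-v}{\eta}+\sqrt{\frac v\kappa}\le\frac{|u|-|u|^2}{\eta}+\frac{\eta}{4\kappa}. \tag{2}$$
The first claim follows because $|u|-|u|^2\le1/4$.

For the second claim, firm non-expansiveness of $\Pi$ gives
$$\langle\Pi(\eta y)-\Pi(\eta\xi),\eta\theta^*\rangle\ge|\Pi(\eta y)-\Pi(\eta\xi)|^2 .$$
By symmetry, $\mathbb E\,\Pi(\eta\xi)=0$. Jensen's inequality then yields $\eta g\ge|u|^2$. Substituting in (2) gives $g+\sqrt{g/\eta}\ge\mu^*/2$. Hence $g\ge\min\{\mu^*/4,\ \eta\mu^{*2}/16\}$. ∎

The first claim uses only $\mathbb E\xi=0$ and an upper bound on $\mathbb E|\xi|^2$. The $\nu$-sub-Poisson rewards of [SPB23] have variance at most $\nu B$. For them, the projection rule with $\eta=\sqrt{\kappa/(\nu B)}$ has regret at most $\frac d2\sqrt{\nu B/(n-d+1)}$.

The next bound is also sharp for small $n$. It is proved in Appendix A.

**Lemma 4.** *In model (1), let $\theta^*$ have a finitely supported prior, and put $R_0=\mathbb E\langle x^*,\theta^*\rangle-\langle\mathbb Ex^*,\mathbb E\theta^*\rangle$. The Bayes regret of the best rule $y\mapsto x(y)\in K$ is at most $\max_{0\le b\le R_0}b/(1+\kappa b^2)$.*

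### 3.2 Hard Instances

Put $\varepsilon=\sqrt{40\log d/d}$. The following lemma is proved in Appendix B.

**Lemma 5.** *Let $d$ exceed a suitable absolute constant. Let $n\ge1$ and $b\in(0,1]$ satisfy $\alpha:=nb^2/d^2\le1$. There are a finite symmetric arm set and a finitely supported prior with two properties.*

1. *Every instance in the support has $|\mu^*-b|\le\varepsilon b$.*
2. *For every algorithm and every $t\le n+1$, the prior average of $m_t$ is at most $b\big(\frac{\alpha}{1+\alpha}+6\varepsilon\big)$.*

For the earliest rounds, Assouad's hypercube argument suffices.

**Lemma 6.** *Let $\mathcal X=\{\pm1/\sqrt d\}^d$ and $\theta^*=bz$, with $z$ uniform on $\mathcal X$. Then $\mu^*=b$, and for every algorithm the prior average of $m_{n+1}$ is at most $b^2\sqrt n/d$.*

*Proof.* Flipping one coordinate of $z$ changes every mean by $2b/d$. The two laws of the first $n$ rounds have KL divergence $2nb^2/d^2$, so their total variation distance is at most $b\sqrt n/d$. This bounds the correlation between the signs of that coordinate in $z$ and in $X_{n+1}$. The average of these $d$ correlations is the prior average of $m_{n+1}/b$. ∎

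### 3.3 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge2$, $n\ge1$ and $B\in(0,1]$,*
$$\Big(1-C\sqrt{\tfrac{\log d}{d}}\Big)\psi_n(B)\ \le\ \mathrm{SR}_n(d,B)\ \le\ \Big(1+\frac1d\Big)\psi_n(B).$$
*The upper bound also holds for $\mathrm{SR}_n^+(d,B)$. The lower bound holds for $\mathrm{SR}_n^+(d,B)$ when $n\ge4d^2/B^2$. Both upper bounds are attained with non-adaptive sampling.*

*Proof.* **Upper bound.** If $n<d$, play $0$ in the symmetric case and any arm in the non-negative case. The regret is at most $B\le(1+1/d)\psi_n(B)$.

If $n\ge d$, use model (1). The rules $x(\cdot)$ with values in $K$ form a convex, weak\* compact subset of $L^\infty$. The regret at each $\theta^*$ is affine and continuous in the rule. By the minimax theorem, it suffices to bound the Bayes regret for finitely supported priors on the admissible parameters.

For non-negative instances, $\langle\mathbb Ex^*,\mathbb E\theta^*\rangle\ge0$, so $R_0\le B$. For symmetric sets, the Bayes regret is concave in the prior and invariant under $\theta^*\mapsto-\theta^*$. We may therefore take the prior to be symmetric, and again $R_0\le B$. Lemma 4 bounds the regret by $\psi_{n-d+1}(B)$. Since $B\le1$, this is at most $(1+1/d)\psi_n(B)$.

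**Lower bound.** We may assume that $d$ is large. Apply Lemma 5 with $b=\min\{B,d/\sqrt n\}/(1+\varepsilon)$. All its instances have $\mu^*\le B$. Their average regret is at least
$$b\Big(\frac1{1+\alpha}-7\varepsilon\Big)\ge(1-15\varepsilon)\psi_n(B).$$

For non-negative instances, apply Lemma 5 in dimension $d-1$, with the corresponding $\varepsilon$ and with $b=(d-1)/((1+\varepsilon)\sqrt n)$. Prepend the coordinate $1$ to each arm and the coordinate $B/2$ to each parameter. When $n\ge4d^2/B^2$, all means lie in $[0,B]$. The added coordinate carries no information, so the average regret is at least $(1-15\varepsilon)(d-1)/(2\sqrt n)$. ∎

## 4 Our Algorithm LinShare and Its Guarantees

The algorithms of Section 3 serve one designated round. We now serve all rounds together. In this section $\mathcal X=-\mathcal X$ and $\mu^*\le1$.

### 4.1 Three Subroutines

Each subroutine handles one range of $s$. Their guarantees are proved in Appendix C.

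**Persist.** Take $2d$ arms from Lemma 1. Draw one uniformly and give it a uniform sign. Pull it until the sum of its rewards since the draw is at most zero, and then draw again. This is Page's CUSUM rule [Pag54], used as a strategy for staying with a winner (compare [BCZHS97]).

**Lemma 7.** *For $n\ge0$, pull $n+1$ of Persist has expected reward at least $\frac{\mu^*}{48}\min\{\mu^*\sqrt n/d,\ 1/\sqrt d\}$.*

**Project$(n)$.** For $n\ge2d$, this subroutine uses at most $3n$ pulls. Let $L=1+\lfloor\log_2d\rfloor$.

1. Use $n$ pulls to obtain $y$ as in (1). For $i=0,\dots,L-1$, draw an arm $Z_i$ with conditional mean $\Pi(2^{-i}\sqrt\kappa\,y)$.
2. Pull each $Z_i$ exactly $\lfloor n/L\rfloor$ times. Let $Z$ be the one with the largest average reward.
3. Pull $Z$ another $n$ times. Output $Z$ if these rewards have positive sum, and $-Z$ otherwise.

**Lemma 8.** *The output of Project$(n)$ has non-negative expected reward. There is an absolute constant $C_1\ge2$ such that this reward is at least $\mu^*\rho(n\mu^{*2})/64$ whenever $n\mu^{*2}\ge C_1d^{3/2}$.*

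**Refine.** This subroutine is a form of inverse gap weighting with an optimal design [AL99, FKQR21]. Its analysis follows the induction of [SX22]. Put
$$n_j=2^{j+1}d,\qquad \beta_j=\sqrt{d/2^j},\qquad \widehat\theta_1=0 .$$
In step $j\ge1$, let $\widehat x_j$ maximize $\langle x,\widehat\theta_j\rangle$ over $\mathcal X$, and let $\widehat\mu_j$ be the maximum. Set
$$\widehat\Delta_j(x)=\widehat\mu_j-\langle x,\widehat\theta_j\rangle,\qquad\omega(x)=\frac{\beta_j}{\beta_j+\widehat\Delta_j(x)} .$$
Apply Lemma 1 with $2d$ points to the set $\{\sqrt{\omega(x)}\,x:x\in\mathcal X\}$, obtaining arms $x_1,\dots,x_{2d}$. Pull each $x_i$ exactly $\lceil2^j\omega(x_i)\rceil$ times, which takes at most $n_j$ pulls in total. Let $\widehat\theta_{j+1}$ be the least squares estimate from these pulls alone.

**Lemma 9.** *For every $\theta^*$ with $\mu^*\le1$, including $\theta^*=0$, there are variables $A_j\ge0$, determined by $\widehat\theta_j$, such that:*

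1. $(\mathbb EA_j^d)^{1/d}\le50\beta_j$;
2. $|\widehat\mu_j-\mu^*|\le\mu^*/10+A_j/2$;
3. *if the pulls of step $j$ are padded with copies of $\widehat x_j$ to a list of length $6n_j$, then the arms in the list have average mean at least $\mu^*-3(\beta_j+A_j)$.*

### 4.2 A Guarantee for Every Round

A *masked* pull of $x$ draws a fresh uniform sign, pulls $\pm x$ accordingly, and multiplies the observed reward by that sign. The resulting data have the same law as under a pull of $x$, but the agent's expected reward is zero. Let $\Gamma$ be a large absolute constant.

> **Algorithm 1: LinShare**
>
> Draw one uniform global sign. Multiply every arm below by it, leaving the observations unchanged.
>
> **Phase 0.** Run Persist for $6n_0$ rounds.
>
> **Phase $j=1,2,\dots$** has $6n_j$ rounds. It is *confident* if $\widehat\mu_j\ge2\Gamma\beta_j$, and *cautious* otherwise.
>
> - In a confident phase, pull the padded list of Lemma 9 in uniformly random order.
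> - In a cautious phase, label the rounds $1,\dots,6$ cyclically, starting from a uniformly random label.
>   - Label 1: run step $j$ of Refine with masked pulls.
>   - Labels 2–4: run Project$(n_j)$ with masked pulls.
>   - Label 5: continue the run of Persist.
>   - Label 6: pull the arm output by Project in phase $j-1$, if there is one.
>   - Fill unused rounds with masked pulls of any arm.

**Theorem 2.** *There are absolute positive constants $\Gamma,c,C,d_0$ for which the following hold.*

*(a) On every symmetric instance with $0<\mu^*\le1$, LinShare has $m_1=0$ and, for all $n\ge1$,*
$$m_{n+1}\ge\max\Big\{c\,\rho(n\mu^{*2})\,\mu^*,\ \ \mu^*-\frac{Cd}{\sqrt n}\Big\}.$$

*(b) Let $d\ge d_0$, $n\ge1$, $B\in(0,1]$ and $s=nB^2$. There is a symmetric arm set on which every algorithm has an instance with $\mu^*\in[B/2,B]$ such that*
$$\frac{m_{n+1}}{\mu^*}\le\min\Big\{\frac{\sqrt s}{d},\ C\Big(\frac{s}{d^2}+\sqrt{\frac{\log d}{d}}\Big)\Big\}\quad\text{if }s\le d^2,$$
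$$\mu^*-m_{n+1}\ge\frac{cd}{\sqrt n}\quad\text{if }s>d^2.$$

*Proof of (a).* Let $s=n\mu^{*2}$. We use that $\rho$ is non-decreasing and that $\rho(\lambda s)\le\lambda\rho(s)$ for $\lambda\ge1$. The global sign gives $m_1=0$. It amounts to replacing $\theta^*$ by $\pm\theta^*$, so Lemmas 7–9 still apply. In phase 0 we have $s\le n<12d$, and both bounds follow from Lemma 7.

Now let round $n+1$ lie in phase $j\ge1$. Then $3n_j\le n<12n_j$ and $\beta_j\le5d/\sqrt n$. Give each subroutine its own independent noise sequence. Refine performs its step in either kind of phase, and its data alone determine which phases are confident. Conditional on those data, the expected reward of round $n+1$ satisfies three bounds.

- If phase $j$ is confident, it is at least $\mu^*-3(\beta_j+A_j)$, by Lemma 9.
- If phase $j$ is cautious, it is non-negative, by Lemmas 7 and 8.
- On the event $\mathcal E$ that neither phase $j-1$ nor phase $j$ is confident, it is at least $c_1\rho(s)\mu^*$. Here $c_1\in(0,1]$ is absolute and does not depend on $\Gamma$.

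To see the last bound, note that each label has probability $1/6$. On $\mathcal E$, Persist has already made at least $n_{j-1}\ge n/24$ pulls. Lemma 7 therefore suffices if $n_{j-1}\mu^{*2}\le C_1d^{3/2}$. Otherwise $j\ge2$, and Lemma 8 applies to label 6.

Let $\mathcal C$ be the event that phase $j$ is confident. Since $\mathbb EA_j\le50\beta_j$,
$$m_{n+1}\ge\mathbb P(\mathcal C)\,\mu^*-153\beta_j+\mathbb P(\mathcal E)\,c_1\rho(s)\mu^*. \tag{3}$$
Outside $\mathcal C$, Lemma 9 gives $0.9\mu^*\le2\Gamma\beta_j+A_j/2$. Hence $\mu^*\mathbb P(\mathcal C^c)=O(\Gamma\beta_j)$, and (3) yields the additive bound. For the multiplicative bound we distinguish two cases.

*Case 1: $\mu^*>\Gamma\beta_j$.* Here $s\ge d^2$, so $\rho(s)=1$. If neither $\mathcal C$ nor $\mathcal E$ holds, then phase $j-1$ is confident and phase $j$ is cautious. This implies $\widehat\mu_{j-1}>\sqrt2\,\widehat\mu_j$. By Lemma 9, it forces $A_{j-1}+A_j\ge\mu^*/6$. Markov's inequality bounds the probability of this by $726/\Gamma$. For large $\Gamma$, inequality (3) gives
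$$m_{n+1}\ge c_1\mu^*/2-153\mu^*/\Gamma\ge c_1\mu^*/4 .$$

*Case 2: $\mu^*\le\Gamma\beta_j$.* A phase $i\le j$ can be confident only if $A_i\ge\Gamma\beta_i$. This has probability at most $\zeta=(50/\Gamma)^d$. Choose $\Gamma$ so that $d\sqrt{2\zeta}\le c_1/4$ for all $d\ge1$. Then $\mathbb P(\mathcal E)\ge1/2$. With $f=\mathbf 1_{\mathcal C}\langle X_{n+1},\theta^*\rangle$, we have
$$m_{n+1}\ge c_1\rho(s)\mu^*/2+\mathbb Ef .$$

We always have $|\mathbb Ef|\le\zeta\mu^*$. When $s\le1$, we compare with the law $\mathbb P_0$ under the zero parameter. The global sign gives $\mathbb E_0f=0$, and Lemma 9 gives $\mathbb E_0f^2\le\zeta\mu^{*2}$. The likelihood ratio of the first $n$ rounds has second moment at most $e^s$ under $\mathbb P_0$. Its variance is thus at most $2s$, and Cauchy–Schwarz gives $|\mathbb Ef|\le\mu^*\sqrt{2\zeta s}$. In both ranges of $s$,
$$|\mathbb Ef|\le\mu^*\sqrt{2\zeta}\min\{1,\sqrt s\}\le d\sqrt{2\zeta}\,\rho(s)\mu^*\le c_1\rho(s)\mu^*/4 .$$
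This proves (a).

*Proof of (b).* For $s\le d^2$, use Lemma 6 with $b=B$ or Lemma 5 with $b=B/(1+\varepsilon)$, whichever gives the smaller bound.

For $s>d^2$, apply Lemma 5 in dimension $d-1$ with $b=(d-1)/(4\sqrt n)$. Replace each arm $x$ by the two arms $(\pm1,x)$, and prepend the known coordinate $B/2$ to the parameter. Then $\mu^*\in[B/2,B]$, and the average regret is at least $b/2$. ∎

### 4.3 Nash and $p$-Mean Regret

**Theorem 3.** *Fix $q\ge0$. Over symmetric arm sets in $\mathbb R^d$ and instances with $\mu^*\le1$, the minimax value of $\mathrm R_T^q$ is*
$$\Theta_q\Big(\min\Big\{1,\frac d{\sqrt T}\Big\}\Big)\quad\text{if }q<1,\qquad\widetilde\Theta_q\Big(\min\Big\{1,\ \frac{d^{(3+q)/4}}{\sqrt T}+\frac d{T^{1/q}}\Big\}\Big)\quad\text{if }q\ge1 .$$
*Here $\widetilde\Theta_q$ hides powers of $\log(2dT)$. LinShare attains these bounds for all $q$ and $T$ simultaneously.*

The proof is in Appendix D. The plateau is the source of the factor $d^{(3+q)/4}$.

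## 5 Conclusion and Future Work

For Gaussian linear bandits on symmetric arm sets, we found the minimax regret of a single round with its leading constant. We also gave one algorithm that is near-optimal in every round.

Several questions remain. A factor $\sqrt{\log d}$ separates our bounds on the plateau. We do not know the best constant achievable in all rounds at once. For non-negative means and small $n$, Lemma 5 does not determine the optimal share. Finally, our results are statistical, and we make no claim about running time.

## References

[AL99] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[BCZHS97] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.

[BDKP15] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

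[BKMS23] S. Barman, A. Khan, A. Maiti, A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. AAAI, 2023.

[DM12] Y. Deshpande, A. Montanari. Linear bandits in high dimension and recommendation systems. Allerton, 2012.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[FKQR21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[Gop26] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[HS11] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 2011.

[HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[KJBT25] A. Krishna, P. G. John, A. Barik, V. Tan. $p$-mean regret for stochastic bandits. AAAI, 2025.

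[LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

[MSTX19] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

[MXJ26] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

[Pag54] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

[Pin80] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[RV16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[SDR26] D. Sarkar, S. Dutta, S. Ray Chowdhury. Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.

[SPB23] A. Sawarni, S. Pal, S. Barman. Nash regret guarantees for linear bandits. NeurIPS, 2023.

[SPR26] D. Sarkar, N. Pandey, S. Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.

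[SX22] D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

[SZB26] P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

[Wan26] K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

[ZHC25] R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025.

## A Proof of the Bayesian Bound (Lemma 4)

The proof uses a controlled form of stochastic localization [Eld13]. Measuring progress by the posterior variance of the optimal arm comes from [BDKP15], which builds on [RV16].

Write $\theta=\theta^*$, and let $\mathsf R$ be the Bayes regret. We may assume $\mathsf R>0$. Let $N$ be large, and put $h=\kappa/N$ and $\delta=dh$. Constants in $O(\cdot)$ may depend on $K$, the prior, $d$ and $\kappa$, but not on $N$ or the step index.

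**The filtration.** From $y$ and extra randomness, we can generate $y_1,\dots,y_N$ that are independent $N(\theta,I/\delta)$ given $\theta$. This is possible because their average is sufficient and has the law of $y$.

Let $\mathcal G_0$ be trivial. Given $\mathcal G_i$, take an orthonormal eigenbasis $e_1,\dots,e_d$ of $\mathrm{Cov}(\theta\mid\mathcal G_i)$, with eigenvalues $\sigma_k$. Put
$$c_k=\mathrm{Cov}\big(\langle e_k,x^*\rangle,\langle e_k,\theta\rangle\mid\mathcal G_i\big),\qquad v_k=\mathrm{Var}\big(\langle e_k,x^*\rangle\mid\mathcal G_i\big).$$
Let $Q$ be the orthogonal projection onto the span of those $e_k$ with $c_k>0$. Let $\mathcal G_{i+1}$ be generated by $\mathcal G_i$ and $Qy_{i+1}$.

For a function $f$ of $\theta$, write $\bar f_i=\mathbb E[f\mid\mathcal G_i]$. In particular, let $\bar x_i=\mathbb E[x^*\mid\mathcal G_i]\in K$. Define
$$R_i=\mathbb E\langle x^*-\bar x_i,\theta\rangle=\mathbb E\sum_kc_k,\qquad U_i=\mathbb E|x^*-\bar x_i|^2=\mathbb E\sum_kv_k .$$
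The number $R_i$ is the regret of a valid randomized rule, so $R_i\ge\mathsf R$. Also $U_0\le1$, and $U_i\ge\mathsf R^2/\mathbb E|\theta|^2$ by Cauchy–Schwarz.

**One step.** The vector $g=\sqrt\delta(y_{i+1}-\theta)$ is standard Gaussian and independent of $\mathcal G_i$. Bayes' rule reweights each point $\theta'$ by $e^{\ell(\theta')}$, where $\ell(\theta')=\sqrt\delta\langle Q\theta',g\rangle+O(\delta)$.

Consider the mean of $f$ under the tilt $e^{\tau\ell}$. Its derivative at $\tau=0$ is $\mathrm{Cov}(f,\ell)$, and its second derivative is at most $8\|f\|_\infty\|\ell\|_\infty^2$ in norm. Therefore
$$\bar f_{i+1}-\bar f_i=\sqrt\delta\,\mathrm{Cov}(f,\theta\mid\mathcal G_i)\,Qg+O\big(\delta(1+|g|^2)\big).$$
Apply this to $f=x^*$ and $f=\theta$, and write $c_k^+=\max\{c_k,0\}$. Orthogonality of martingale increments gives
$$R_i-R_{i+1}=\mathbb E\langle\bar x_{i+1}-\bar x_i,\ \bar\theta_{i+1}-\bar\theta_i\rangle=\delta\,\mathbb E\sum_kc_k^+\sigma_k+O(h^{3/2}),$$
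$$U_i-U_{i+1}=\mathbb E|\bar x_{i+1}-\bar x_i|^2\ge\delta\,\mathbb E\sum_k(c_k^+)^2-O(h^{3/2}).$$

Since $c_k^2\le\sigma_kv_k$, we have $c_k^+\le(c_k^+\sigma_k)^{1/3}v_k^{1/3}$. Hölder's inequality gives $R_i^3\le d\,U_i\,\mathbb E\sum_kc_k^+\sigma_k$. Cauchy–Schwarz gives $R_i^2\le d\,\mathbb E\sum_k(c_k^+)^2$. Hence
$$R_{i+1}\le R_i-h\frac{R_i^3}{U_i}+O(h^{3/2}),\qquad U_{i+1}\le U_i-hR_i^2+O(h^{3/2}). \tag{4}$$

**Solving the recursion.** Put $W_i=1-h\sum_{j<i}R_j^2$. By (4), $U_i\le W_i+O(\sqrt h)$. In particular, $W_i$ is bounded away from zero for large $N$. The first inequality in (4) becomes
$$R_{i+1}\le R_i\Big(1-\frac{hR_i^2}{W_i}\Big)+O(h^{3/2})=R_i\frac{W_{i+1}}{W_i}+O(h^{3/2}).$$
Thus $b_i=R_i/W_i$ satisfies $b_{i+1}\le b_i+O(h^{3/2})$. Let $b=\min_{i\le N}b_i$. Then $0\le b\le R_0$ and $b_N\le b+O(\sqrt h)$. Moreover,
$$\frac1{W_{i+1}}-\frac1{W_i}=\frac{hR_i^2}{W_iW_{i+1}}\ge hb^2,$$
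so $W_N\le1/(1+\kappa b^2)$. We conclude that
$$\mathsf R\le R_N=b_NW_N\le\frac b{1+\kappa b^2}+O(\sqrt h).$$
Letting $N\to\infty$ proves the lemma. ∎

## B Proof of the Lower Bound (Lemma 5)

A random code above capacity imitates its source distribution; this is channel resolvability [HV93]. We need a version for a learner who knows the code and samples adaptively.

**The code.** Let $\pi=N(0,I/d)$, and put
$$\gamma=\frac\alpha{1+\alpha},\qquad a=\gamma+3\varepsilon,\qquad\Lambda_0=(1+\alpha)^{d/2}e^{d\varepsilon},\qquad N=\lceil d^6\Lambda_0\rceil .$$
For large $d$, we have $\log N\le d$ and $\frac{2\log N}{d-1}\le\log(1+\alpha)+3\varepsilon$. The second inequality implies $N(1-a)^{(d-1)/2}\le1$.

Apply Lemma 2 with $\delta=1/d$ and $p_0=d^6/N$. It gives nonzero points $z_1,\dots,z_N$ that span $\mathbb R^d$ and whose empirical measure satisfies
$$|\pi_N(A)-\pi(A)|\le\pi(A)/d+d^5/N \tag{5}$$
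for every set $A$ defined by at most five inequalities of degree at most two. Let $\mathcal X=\{\pm z_j/|z_j|:j\le N\}$.

For $v\in\mathbb R^d$, define the list $\mathcal L(v)=\{x\in\mathcal X:\langle x,v\rangle>a\}$. We claim that
$$|\mathcal L(v)|\le2d^5\qquad\text{whenever }|v|^2\le a. \tag{6}$$
The list is empty for $v=0$. Otherwise, each of its members comes from a distinct $z_j$ in the set $\{z:\langle z,v\rangle^2>a|z|^2|v|^2\}$. The standard bound for a double spherical cap gives this set $\pi$-measure at most $(1-a)^{(d-1)/2}\le1/N$. Now (5) gives (6).

**The Gaussian prior.** Fix an algorithm and a round $t\le n+1$. First suppose $\theta^*=bz$ with $z\sim\pi$. Let $\mathcal F_i$ contain the algorithm's random seed and the first $i$ rounds. The posterior of $z$ is $N(\bar z_i,\Sigma_i)$, where
$$\Sigma_i^{-1}=dI+b^2\sum_{j\le i}X_jX_j^\top .$$
For $i\le n$, we have $\mathrm{tr}\,\Sigma_i^{-1}\le d^2(1+\alpha)$. It follows that
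$$\Sigma_i\preceq I/d,\qquad\mathrm{tr}\,\Sigma_i\ge1-\gamma,\qquad\det(\Sigma_i^{-1}/d)\le(1+\alpha)^d .$$
Let $\Lambda(z)$ be the density of the posterior at time $t-1$ with respect to $\pi$. Then
$$2\log\Lambda(z)=\log\det(\Sigma_{t-1}^{-1}/d)+d|z|^2-\|z-\bar z_{t-1}\|_{\Sigma_{t-1}^{-1}}^2 .$$

Split the first $t-1$ rounds into at most $d^2$ blocks, each of length at most $\lceil n/d^2\rceil$. Call time $0$ and the ends of the blocks *checkpoints*. Each of the following four events fails with probability $O(d^{-5})$.

**E1.** *We have $\big||z|^2-1\big|\le\varepsilon$ and $\Lambda(z)\le\Lambda_0$.*

Both $d|z|^2$ and $\|z-\bar z_{t-1}\|^2_{\Sigma_{t-1}^{-1}}$ have law $\chi_d^2$. Each tail of this law at distance $d\varepsilon$ from the mean has probability at most $e^{-d\varepsilon^2/8}=d^{-5}$.

**E2.** *We have $|\bar z_i|^2\le a$ for all $i<t$.*

Indeed, $|\bar z_i|^2=\mathbb E[|z|^2\mid\mathcal F_i]-\mathrm{tr}\,\Sigma_i$. Apply Jensen's inequality, and Doob's maximal inequality to the martingale $\mathbb E[e^{\lambda|z|^2}\mid\mathcal F_i]$. The same Chernoff bound then shows that $\max_i\mathbb E[|z|^2\mid\mathcal F_i]\le1+\varepsilon$, except with probability $d^{-5}$.

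**E3.** *Between consecutive checkpoints, $\bar z$ changes by at most $\varepsilon$ in norm.*

Each increment of $\bar z$ is a predictable vector of norm at most $b/d$, multiplied by a conditionally standard Gaussian scalar. Since $b^2\lceil n/d^2\rceil\le2$, each coordinate of a block increment is sub-Gaussian with variance proxy $2/d^2$. It exceeds $\varepsilon/\sqrt d$ in absolute value with probability at most $2d^{-10}$. There are at most $d^3$ such coordinates.

**E4.** *We have $\langle X_t,z-\bar z_{t-1}\rangle\le\varepsilon$. Also, $\langle x,z-\bar z_i\rangle\le\varepsilon$ for every checkpoint $i$ with $|\bar z_i|^2\le a$ and every $x\in\mathcal L(\bar z_i)$.*

Conditional on the relevant history, each inequality fails with probability at most $e^{-d\varepsilon^2/2}=d^{-20}$. By (6), there are at most $2d^7+1$ of them.

On these events, $\langle X_t,z\rangle\le a+2\varepsilon$. This is immediate from E4 if $X_t\notin\mathcal L(\bar z_{t-1})$. Otherwise, let $i$ be the first checkpoint with $X_t\in\mathcal L(\bar z_i)$. Since $\bar z_0=0$, we have $i>0$. Then E3 gives $\langle X_t,\bar z_i\rangle\le a+\varepsilon$, and E2 and E4 give the claim.

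Define the history-dependent set
$$G=\big\{z:\ \langle X_t,z\rangle\le\gamma+5\varepsilon,\ \ 1-\varepsilon\le|z|^2\le1+\varepsilon,\ \ \Lambda(z)\le\Lambda_0\big\}.$$
We have shown that $\mathbb P_\pi(z\in G)\ge1-1/d$.

**Transfer to the code.** Let $\overline{\mathbb E}$ denote expectation over the history under the Gaussian prior. For each fixed $z$, the law of the history has density $\Lambda(z)$ with respect to this marginal law.

For every history and every $u>0$, the set $G\cap\{\Lambda>u\}$ is defined by five inequalities of degree at most two. Hence (5) applies to it. When $z\sim\pi_N$, we obtain
$$\begin{aligned}\mathbb P_{\pi_N}(z\in G)&=\overline{\mathbb E}\int_0^{\Lambda_0}\pi_N\big(G\cap\{\Lambda>u\}\big)\,du\\ &\ge\Big(1-\frac1d\Big)\mathbb P_\pi(z\in G)-\frac{\Lambda_0d^5}{N}\ \ge\ 1-\frac3d .\end{aligned}$$

Finally, take $\theta^*=bz$ with $z\sim\pi_N$ conditioned on $\big||z|^2-1\big|\le\varepsilon$. This prior depends on neither the algorithm nor $t$. Conditioning can only increase the probability of $G$. Since $z/|z|\in\mathcal X$, we have $\mu^*=b|z|$, which proves the first property. The prior average of $m_t$ is at most $b(\gamma+5\varepsilon+6/d)\le b(\gamma+6\varepsilon)$, which proves the second. ∎

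## C Analysis of the Subroutines

**Proof of Lemma 7.** Let $v\in[-1,1]$ be the mean of a freshly drawn arm. Its law is symmetric. Lemma 1 with $2d$ points gives $\|x^*\|_{V^{-1}}\le1$, so $\mu^*\le\|\theta^*\|_V$. Hence
$$M:=\mathbb Ev^2\ge\mu^{*2}/(2d).$$
The case $n=0$ is immediate, so let $n\ge1$.

Let $S_k$ be a random walk with $N(v,1)$ steps. Put $\tau=\min\{k\ge1:S_k\le0\}$ and $a_k(v)=\mathbb P_v(\tau>k)$. For $v\in(0,1]$, a change of measure gives
$$a_k(v)-a_k(-v)=\mathbb E_{-v}\big[\mathbf 1\{\tau\le k\}\,(1-e^{2vS_\tau})\big].$$
This quantity is non-decreasing in $k$. At $k=1$ it equals $2\Phi(v)-1\ge v/2$, where $\Phi$ is the standard normal distribution function. It is also at most $2v\,\mathbb E_{-v}|S_\tau|\le4v$. Indeed, given $\tau$ and $S_{\tau-1}$, the overshoot $|S_\tau|$ is a unit-variance Gaussian of mean at most $1$, conditioned to be positive.

For $v\ge0$, the Sparre Andersen theorem gives $a_k(-v)\le a_k(0)=\binom{2k}{k}4^{-k}\le1/\sqrt{k+1}$. Averaging over $v$, we obtain
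$$\mathbb E[v\,a_k(v)]\ge\frac M4\quad(k\ge1),\qquad\mathbb E\,a_k(v)\le\frac1{\sqrt{k+1}}+4\sqrt M\quad(k\ge0).$$

Let $u_j$ be the probability that pull $j+1$ uses a freshly drawn arm, and let $J=\sum_{j<n}u_j$. For every $i$, we have the renewal identity $\sum_{j\le i}u_j\,\mathbb Ea_{i-j}(v)=1$. Summing it over $0\le i<n$ gives $n\le J(2\sqrt n+4n\sqrt M)$. The expected reward of pull $n+1$ is therefore
$$\sum_{j\le n}u_j\,\mathbb E[v\,a_{n-j}(v)]\ge\frac{JM}4\ge\frac1{24}\min\{M\sqrt n,\sqrt M\}.$$
Substituting the bound on $M$ completes the proof. ∎

**Proof of Lemma 8.** Suppose $Z$ has mean $v$. The output then has conditional expected reward
$$|v|\big(1-2\Phi(-|v|\sqrt n)\big)\ge\max\{0,\ v-1/\sqrt n\}.$$
This proves non-negativity.

Step 2 loses at most twice the largest of its $L$ estimation errors. In expectation, this is at most $2\sqrt{L/\lfloor n/L\rfloor}\le3L/\sqrt n$. The expected reward of the output is thus at least
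$$\max_i\mathbb E\langle Z_i,\theta^*\rangle-4L/\sqrt n .$$

Let $s=n\mu^{*2}\ge C_1d^{3/2}$. Then $\kappa\mu^{*2}\ge s/(2d^2)\ge d^{-2}$. If $\kappa\mu^{*2}\ge1$, apply Lemma 3(1) with $i=0$. Otherwise, one of the scales $2^{-i}\sqrt\kappa$ lies in $[\kappa\mu^*,2\kappa\mu^*]$, and Lemma 3(2) applies. In either case, the maximum above is at least $\mu^*\rho(s)/32$.

Since $L=O(d^{1/4})$, a large enough $C_1$ ensures
$$\frac{4L}{\sqrt n}=\frac{4L\mu^*}{\sqrt s}\le\frac{\mu^*}{64\sqrt d}\le\frac{\mu^*\rho(s)}{64}. \qquad∎$$

**Proof of Lemma 9.** Let $\Delta(x)=\mu^*-\langle x,\theta^*\rangle$, and define
$$A_j=\max_{x\in\mathcal X}\big\{|\widehat\Delta_j(x)-\Delta(x)|-\Delta(x)/10\big\}\ge0 .$$
By symmetry, $\max\widehat\Delta_j=2\widehat\mu_j$ and $\max\Delta=2\mu^*$. This gives the second claim.

For the first claim, let $V$ be the design matrix of step $j$. Lemma 1 gives $\|x\|_{V^{-1}}^2\le1/(2^j\omega(x))$. The variable $Y=\|\widehat\theta_{j+1}-\theta^*\|_V^2/d$ has law $\chi_d^2/d$, so $(\mathbb EY^d)^{1/d}\le3$. The error $e(x)=|\langle x,\widehat\theta_{j+1}-\theta^*\rangle|$ satisfies
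$$e(x)\le\sqrt{Y\beta_j\big(\beta_j+\widehat\Delta_j(x)\big)}\le5Y\beta_j+\frac{\beta_j+\widehat\Delta_j(x)}{20}\le\frac{\Delta(x)}{10}+F,$$
where $F=5Y\beta_j+(\beta_j+A_j)/20$. We also have
$$-e(x)-e(x^*)\ \le\ \widehat\Delta_{j+1}(x)-\Delta(x)\ \le\ e(x)+e(\widehat x_{j+1})-\Delta(\widehat x_{j+1}).$$
It follows that $A_{j+1}\le2F$. Now $A_1\le2\le50\beta_1$. If the first claim holds for $j$, then Minkowski's inequality gives
$$(\mathbb EA_{j+1}^d)^{1/d}\le35.1\,\beta_j\le50\beta_{j+1}.$$

For the third claim, use $\Delta\le2$ and $\Delta\le2(\widehat\Delta_j+A_j)$. The gaps of the pulls in step $j$ sum to
$$\sum_i\lceil2^j\omega(x_i)\rceil\Delta(x_i)\le4d+2n_j(\beta_j+A_j).$$
Each copy of $\widehat x_j$ has gap at most $2A_j$. Divide by $6n_j$ and use $4d/(6n_j)\le\beta_j/3$. ∎

## D Proof of the Welfare Bounds (Theorem 3)

**Upper bounds.** Since $\mathrm R_T^0\le\mathrm R_T^{1/2}$, it suffices to treat $q>0$. Write $\mu=\mu^*>0$. By convexity,
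$$\mathrm R_T^q\le\min\Big\{\mu,\frac{\mu D}{qT}\Big\},\qquad D=\sum_{n=1}^T\Big(\Big(\frac{\mu}{m_{n+1}}\Big)^q-1\Big).$$
By Theorem 2(a), a term with $s=n\mu^2\ge4C^2d^2$ is $O_q(d/(\mu\sqrt n))$. These terms contribute $O_q(d/\sqrt T)$ to the regret. Every other term is $O_q(\rho(s)^{-q})$, and
$$\rho(s)^{-q}\le(d/\sqrt s)^q\,\mathbf 1\{s\le d\}+\min\{\sqrt d,\ d^2/s\}^q+1 .$$
Compare the sums with integrals over $s\le4C^2d^2$. The last two summands contribute $O_q(S/\mu^2)$ to $D$, where
$$S=\begin{cases}d^2,&q<1,\\ d^2\log(2d),&q=1,\\ d^{(3+q)/2},&q>1.\end{cases}$$
For $q<2$, the first summand contributes $O_q(d^{1+q/2}/\mu^2)=O_q(S/\mu^2)$. For $q\ge2$, it contributes $O_q((d/\mu)^q)$, with an extra factor $\log(2T)$ when $q=2$. The upper bounds now follow from
$$\min\Big\{\mu,\frac S{\mu T}\Big\}\le\sqrt{\frac ST},\qquad\min\Big\{\mu,\frac{d^q\mu^{1-q}}T\Big\}\le\frac d{T^{1/q}}\quad(q\ge2).$$

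**Lower bounds.** We use three constructions, one for each term.

*The term $d/\sqrt T$.* Apply Lemma 6 with $b=\min\{1,d/(2\sqrt T)\}$. On some instance, the arithmetic mean of $m_2,\dots,m_{T+1}$ is at most $b/2$. Hence $\mathrm R_T^q\ge b/2$ for every $q\ge0$.

*The term $d/T^{1/q}$.* Apply Lemma 6 with $b=\min\{1,d/(2T^{1/q})\}$. On some instance, $m_2\le b^2/d$. The welfare is then at most $T^{1/q}b^2/d\le b/2$, so $\mathrm R_T^q\ge b/2$.

*The term $d^{(3+q)/4}/\sqrt T$.* We may assume that $d$ is large, since otherwise the first construction suffices. Apply Lemma 5 with
$$n=\lceil(14\varepsilon)^qT\rceil\le T,\qquad b=\tfrac12\min\{1,\ d^{3/4}/\sqrt n\}.$$
Then $\alpha\le\varepsilon$ and $\mu^*\le1$. On some instance, the average of $m_2,\dots,m_{n+1}$ is at most $7\varepsilon b$. By Jensen's inequality, the welfare is at most $7\varepsilon b\,(T/n)^{1/q}\le b/2$. Therefore
$$\mathrm R_T^q\ge\frac b3=\Omega_q\Big(\min\Big\{1,\ \frac{d^{(3+q)/4}}{(\log d)^{q/4}\sqrt T}\Big\}\Big). \qquad∎$$
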